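# Unbiased Point Set Losses and the Uniqueness of the Holographic Fingerprint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which permutation-invariant losses keep the true point set as their best prediction when every label point carries independent zero-mean noise. On the line and in the plane, these are exactly the Bregman-type divergences of elementary symmetric functions. From dimension three on, there are others. We show that the "holographic" fingerprint is, up to affine maps, the only planar fingerprint of minimal length whose loss is unbiased. Finally, in every dimension, a differentiable and similarity-invariant unbiased loss on $N$ points exists if and only if $N$ is even or $N=1$.

## 1 Introduction

Regression with the squared loss tolerates imprecise labels. If a label $\tilde y$ scatters around the truth $y$ with zero mean, then $\mathbb E(x-\tilde y)^2$ is smallest at $x=y$. With enough data the errors average out, and we never need to know their distribution.

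Suppose now that the label is an unordered set, such as the object centers marked by an annotator. Let the true set be $\{-1,1\}$, with the first point reported exactly and the second reported as $-3$ or $5$ with equal probability. Both reports are correct on average. The Hungarian loss, however, averages the sorted labels $(-3,-1)$ and $(-1,5)$ and predicts $\{-2,2\}$, however much data we collect. *Which point set losses let label noise average out?*

Anonymous (n.d.) identifies the plane with $\mathbb C$, encodes a set $Z$ by $P_Z(u)=\prod_i(u-z_i)$, and defines the Holographic loss

$$L^{\rm Hol}_U(X,Z)=\frac1N\sum_{i=1}^N|P_X(u_i)-P_Z(u_i)|^2. \tag{1}$$

The distinct evaluation points $u_i$ are either fixed or placed at the targets. That work does not consider noise, but its two variants respond to it differently. With fixed $U$, the loss is unbiased but depends on the coordinate system. The target-centered variant respects translations and rescaling but is biased. We therefore also ask whether one loss can have both properties.

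### 1.1 Unbiased Loss Functions

Predictions $X$ and targets $Z$ are tuples in $\mathcal Z_N=(\mathbb R^D)^N$. We write $X\sim Z$ if they agree up to order, and call a tuple *simple* if its points are distinct. A *loss* is a continuous function $L:\mathcal Z_N\times\mathcal Z_N\to\mathbb R$ that is permutation-invariant in each argument and has $L(Z,Z)=0$.

A *noisy version* of $Z$ is a random tuple $\tilde Z$ with independent, finitely supported entries such that $\mathbb E\tilde z_i=z_i$. Different points may have different noise distributions.

**Definition 1 (Unbiased loss).** *A loss is unbiased if, for all $X,Z$ and every noisy version $\tilde Z$ of $Z$,*

$$\mathbb E\,L(X,\tilde Z)\ge\mathbb E\,L(Z,\tilde Z), \tag{2}$$

*with strict inequality whenever $Z$ is simple and $X\not\sim Z$.*

Taking zero noise shows that an unbiased loss is *positive*: $L(X,Z)\ge0$, strictly so if $Z$ is simple and $X\not\sim Z$.

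### 1.2 Related Work

For $N=1$, the unbiased losses are the Bregman divergences (Savage, 1971; Banerjee et al., 2005). Abernethy & Frongillo (2012) extend this to the mean of an arbitrary statistic. Their result does not settle our question, because Eq. (2) only concerns product distributions, which do not form a convex family. We will see that the analogous conclusion can fail for sets. Fissler & Ziegel (2019) study translation invariance and homogeneity of consistent losses for vector-valued statistics.

It is known that elementary symmetric functions preserve means under independent noise. Kamen (1992) uses this for tracking without data association. The closest work to ours is Krishnamurthy (2022), who derives consistent estimators from it for unlabeled scalar and vector observations. On the negative side, Devilliers et al. (2017) prove inconsistency of Fréchet means in quotient spaces, a setting that includes the Hungarian loss. These works analyze particular constructions. We know of no earlier result that constrains all point set losses.

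### 1.3 Scope of This Work

Section 2 characterizes the unbiased losses for $D\le2$ and bounds sharply how far the characterization can fail for larger $D$. Section 3 proves that the holographic fingerprint is unique. Section 4 determines when unbiasedness is compatible with invariance. Our results are theoretical, and the longer proofs are in Appendix A.

## 2 Losses of Bregman Type

### 2.1 A Sufficient Condition

Let $\mathcal M$ be the space of permutation-invariant functions on $\mathcal Z_N$ that are *multi-affine*, i.e., affine in each point separately. By homogenization, these are exactly the linear functionals of the form

$$F_Z(u,\theta)=\prod_{i=1}^N(u+\theta\cdot z_i),\qquad (u,\theta)\in\mathbb R\times\mathbb R^D. \tag{3}$$

Thus $\mathcal M$ has dimension $\binom{N+D}{D}$ and is spanned by the coefficients of $F_Z$, the elementary symmetric functions. By unique factorization, $F_X=F_Z$ if and only if $X\sim Z$.

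We say that $L$ is *of Bregman type* if $L(X,\cdot)-L(X',\cdot)\in\mathcal M$ for all $X,X'$. Independence gives $\mathbb E g(\tilde Z)=g(Z)$ for $g\in\mathcal M$, so such a loss satisfies

$$\mathbb E\big[L(X,\tilde Z)-L(Z,\tilde Z)\big]=L(X,Z). \tag{4}$$

This identity holds for all integrable independent noise. In particular, every positive loss of Bregman type is unbiased. Eq. (1) with fixed $U$ is an example.

### 2.2 Necessity up to the Plane

Call a finitely supported signed measure on $\mathbb R^D$ *null* if it integrates every affine function to zero. We write $L(X;\mu_1,\dots,\mu_N)$ for the integral of $L(X,\cdot)$ against $\mu_1\otimes\dots\otimes\mu_N$, identifying points with their Dirac measures. The *order* of $L$ is the largest $k$ for which some expression

$$L(X;\nu_1,\dots,\nu_k,z_{k+1},\dots,z_N),\qquad \nu_1,\dots,\nu_k\text{ null},$$

depends on $X$. It counts how many label points can interact with the prediction non-affinely at the same time. Order zero is the same as Bregman type.

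**Proposition 1.** *If $D\le2$ or $N\le2$, a loss is unbiased if and only if it is positive and of Bregman type. If $D,N\ge3$, every unbiased loss has order at most $\min(D,N)-2$, and some smooth unbiased loss attains this order.*

On the line, it follows that all unbiased losses lead to the same estimator.

**Corollary 1.** *Let $D=1$, let $L$ be unbiased, and let $Z^1,\dots,Z^n$ be any labels. If $\bar P=\frac1n\sum_lP_{Z^l}$ has $N$ distinct real roots $\bar Z$, then $\bar Z$ is, up to order, the only minimizer of $\frac1n\sum_lL(X,Z^l)$.*

*Proof.* The difference $L(X,Z)-L(\bar Z,Z)$ is an affine function of $P_Z$. Its average over the labels is therefore $L(X,\bar Z)$. □

Suppose the labels are i.i.d. noisy versions of a simple $Z$, with variances $\sigma_j^2$. The error at $z_i$ is $-\bar P(z_i)/P_Z'(z_i)$ to first order, so the delta method gives the asymptotic variance

$$\frac{\sigma_i^2}{n}\prod_{j\ne i}\Big(1+\frac{\sigma_j^2}{(z_i-z_j)^2}\Big).$$

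The product measures the cost of not knowing the correspondences. No choice of unbiased loss on the line can reduce it.

## 3 Set Fingerprints

A *fingerprint* is a continuous map $f:\mathcal Z_N\to\mathbb R^p$ with $f(X)=f(Z)$ exactly when $X\sim Z$. It defines the loss $L_f(X,Z)=\|f(X)-f(Z)\|^2$. In the plane, invariance of domain requires $p\ge2N$.

Many fingerprints attain this length, since we may compose the holographic one with any homeomorphism. The complex moments $\sum_iz_i^k$, $k\le N$, are an example. Unbiasedness removes this freedom.

**Proposition 2.** *In any dimension, $L_f$ is unbiased if and only if $f$ is multi-affine. For $D=2$ and $p=2N$, this holds if and only if*

$$f(Z)=A\big(P_{\tau Z}(u_1),\dots,P_{\tau Z}(u_N)\big)$$

*for a real-linear bijection $\tau:\mathbb R^2\to\mathbb C$, applied to each point, and a real-affine bijection $A:\mathbb C^N\to\mathbb R^{2N}$.*

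The hypotheses involve neither polynomials nor complex numbers. Both are forced by minimal length and tolerance to noise.

## 4 Invariant Losses

### 4.1 Translations

A loss is *translation-invariant* if $L(X+v,Z+v)=L(X,Z)$, where $v$ is added to every point. For an unbiased loss, this fixes the growth rate.

**Proposition 3.** *Let $L$ be unbiased and translation-invariant. Let $X$ and $Z$ lie on a line with direction $\theta$, with $X$ simple. Then $t\mapsto L(X,Z+t\theta)$ is a polynomial. Its degree is exactly $N$ for even $N$, and exactly $N+1$ for odd $N$.*

The target-centered Holographic loss $\frac1N\sum_i\prod_j\|z_i-x_j\|^2$ grows like $t^{2N}$, so it is biased for every $N\ge2$. A much larger class of losses is excluded as well.

**Corollary 2.** *For $N\ge2$, no translation-invariant loss with $L(X,Z)=L(Z,X)$ is unbiased.*

This covers the Hungarian loss, the Hausdorff distance and the sum of minimal distances-squared (SMD). It also covers sliced Wasserstein distances and discrepancies built from translation-invariant kernels.

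### 4.2 Even and Odd Cardinality

A loss is *similarity-invariant* if it is unchanged when one isometry is applied to both arguments, and there is an $\alpha$ with $L(\rho X,\rho Z)=\rho^\alpha L(X,Z)$ for all $\rho>0$. The target-centered Holographic loss is a similarity-invariant polynomial of degree $2N$. Whether it has an unbiased counterpart depends on the parity of $N$.

**Proposition 4.** *Let $D$ be arbitrary and $N\ge2$.*

- *If $N$ is even, there is an unbiased similarity-invariant loss that is a polynomial of degree $2N$. No unbiased polynomial loss has lower degree.*
- *If $N$ is odd, unbiased similarity-invariant losses exist. Each has $\alpha=N+1$, and for each there is a simple $Z$ such that $L(\cdot,Z)$ is not differentiable at $(0,\dots,0)$.*

We describe the construction on the line first. Let $e_k(Z)$ be the average of the $\binom Nk$ products of $k$ entries of $Z$, and let $e=(e_1,\dots,e_N)$. Then

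$$e_k(Z+t)=\sum_{j=0}^k\binom kj e_j(Z)\,t^{k-j}. \tag{5}$$

The following quantities are polynomials in $e$:

$$m=e_1,\qquad \kappa_k=e_k(Z-m),\qquad s=-\kappa_2=e_1^2-e_2=\frac{\sum_i(z_i-m)^2}{N(N-1)}.$$

With sufficiently large constants $\gamma$ and $\beta$, depending only on $N$, we set

$$\Phi=\beta s^q+\Theta+\sum_{k=3}^Ns^{q-k}\kappa_k^2,\qquad
\begin{cases}q=N,\quad\Theta=-\gamma s^{N/2}\kappa_N,& N\text{ even},\\[2pt] q=\frac{N+1}2,\quad\Theta=\sum_{j=0}^N\binom{N+1}{j}\kappa_jm^{N+1-j},&N\text{ odd}.\end{cases} \tag{6}$$

Regarding $\Phi$ as a function of $e$, we form

$$B_\Phi(X,Z)=\Phi(e(Z))-\Phi(e(X))-\nabla\Phi(e(X))\cdot\big(e(Z)-e(X)\big).$$

For $N=2$ this is a multiple of $(s_Z-s_X)^2+2s_X(m_Z-m_X)^2$. In dimension $D$ we average over projections:

$$L(X,Z)=\int_{S^{D-1}}B_\Phi(\theta\cdot X,\theta\cdot Z)\,d\theta. \tag{7}$$

Each direction takes $\mathcal O(N^2)$ arithmetic operations. Table 1 compares the losses.

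Table 1: Properties of point set losses for $N\ge2$.

| Loss Function | Unbiased | Symmetric | Similarity-Invariant | Analytic |
|---|---|---|---|---|
| Hungarian, Hausdorff, SMD | No | Yes | Yes | No |
| Holographic, fixed $U$ | Yes | Yes | No | Yes |
| Holographic, target-centered | No | No | Yes | Yes |
| Eq. (7), $N$ even | Yes | No | Yes | Yes |
| Eq. (7), $N$ odd | Yes | No | Yes | No |

## 5 Conclusion

Asking that label noise average out singles out the holographic fingerprint in the plane, and a single estimator on the line. Together with translation invariance, it rules out every symmetric loss. Together with similarity invariance and differentiability, it rules out every odd $N\ge3$.

We have not optimized the constants in Eq. (6) or tested the loss in training. Our necessity proofs use arbitrary zero-mean noise, and we leave open what happens for narrower classes such as symmetric or identically distributed noise.

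## References

J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. In *COLT*, 2012.

Anonymous. Holographic and other point set distances for machine learning. Manuscript under double-blind review, n.d.

A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51, 2005.

K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis*, 14, 1977.

B. Ćurgus and V. Mascioni. Roots and polynomials as homeomorphic spaces. *Expositiones Mathematicae*, 24, 2006.

L. Devilliers, S. Allassonnière, A. Trouvé, and X. Pennec. Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. *SIAM Journal on Imaging Sciences*, 10, 2017.

T. Fissler and J. F. Ziegel. Order-sensitivity and equivariance of scoring functions. *Electronic Journal of Statistics*, 13, 2019. arXiv:1711.09628.

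E. W. Kamen. Multiple target tracking based on symmetric measurement equations. *IEEE Transactions on Automatic Control*, 37, 1992.

V. Krishnamurthy. Adaptive filtering algorithms for set-valued observations: Symmetric measurement approach to unlabeled and anonymized data. arXiv:2208.14576, 2022.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66, 1971.

## A Mathematical Details

### A.1 Proof of Proposition 1

All measures are finitely supported. A function is affine exactly when all null measures annihilate it. We may scale a null measure $\nu$ so that $|\nu|$ has mass at most $1/2$. By adding one atom to $|\nu|$, we obtain a probability measure $\mu\ge|\nu|$ with any prescribed mean. Then $\mu\pm\nu$ are probability measures with that same mean.

The first lemma is a form of Savage's theorem. We include a proof for completeness.

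**Lemma 1.** *Let $S:\mathbb R^D\times\mathbb R^D\to\mathbb R$ be continuous, with $S(x,\mu)\ge S(y,\mu)$ whenever $\mu$ is a probability measure with mean $y$. Then (i) $S(x,\nu)$ is independent of $x$ for null $\nu$, and (ii) $S(x,y)-S(y,y)=o(\|y-x\|)$ as $y\to x$.*

*Proof.* Choose probability measures $\mu_0,\mu_1\ge|\nu|$ with given means $x_0,x_1$, and define $\mu_t,x_t$ by linear interpolation. The hypothesis for $\mu_t\pm\nu$ gives

$$|S(x_r,\nu)-S(x_t,\nu)|\le S(x_r,\mu_t)-S(x_t,\mu_t).$$

Add the same inequality with $r$ and $t$ exchanged. The right-hand sides sum to

$$(t-r)\big[S(x_r,\mu_1-\mu_0)-S(x_t,\mu_1-\mu_0)\big]=o(|t-r|).$$

So $t\mapsto S(x_t,\nu)$ has zero derivative, which proves (i).

By (i), $g=S(x,\cdot)-S(y,\cdot)$ is affine. By continuity, its slope tends to zero as $y\to x$. Since $g(x)\le0\le g(y)$, we have $0\le g(y)\le g(y)-g(x)=o(\|y-x\|)$. □

**Lemma 2.** *Let $N=2$, and let $L$ be a continuous permutation-invariant function satisfying the weak inequality (2). For null $\nu$, the function $M_{a,b}(y)=L((a,b);\nu,y)$ does not depend on $(a,b)$.*

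*Proof.* Subtracting $L(X_0,Z)$ for a fixed $X_0$, we may assume $L(X_0,\cdot)=0$. For a probability measure $\mu$ with mean $b$, Lemma 1 applies to $(a,z)\mapsto L((a,b);z,\mu)$. Hence $M_{a,b}(\mu)$ is independent of $a$. In particular, $\psi(b):=M_{a,b}(b)$ is well defined.

Taking differences, $M_{a,b}(\nu')$ is independent of $a$ for null $\nu'$. As $M_{a,b}=M_{b,a}$, it is also independent of $b$, so it equals its value $0$ at $X_0$. Thus every $M_{a,b}$ is affine.

Now fix $a$ and a probability measure $\mu\ge|\nu|$ with mean $a$. Lemma 1 applies to $S(b,y)=L((a,b);\mu,y)$. Inequality (2) for the label distributions $(\mu\pm\nu)\otimes\delta_y$ yields

$$|M_{a,b}(y)-\psi(y)|=|M_{a,b}(y)-M_{a,y}(y)|\le S(b,y)-S(y,y)=o(\|y-b\|).$$

So $M_{a,b}$ is the first-order Taylor polynomial of $\psi$ at $b$. It is therefore independent of $a$ and, by symmetry, of $b$. □

*Proof of the bound on the order.* Lemma 1 settles $N=1$, so let $N\ge2$. Subtract $L(X_0,Z)$ as before. For null measures $\nu_1,\dots,\nu_k$ and $n=N-k$, put

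$$M_X(z_1,\dots,z_n)=L(X;\nu_1,\dots,\nu_k,z_1,\dots,z_n).$$

We show $M_X=0$ by downward induction, from $k=N-1$ to $k=\max(1,\min(D,N)-1)$.

If $\mu_3,\dots,\mu_N$ are probability measures with means $x_3,\dots,x_N$, Lemma 2 shows that $L(X;\nu_1,y,\mu_3,\dots,\mu_N)$ is independent of $(x_1,x_2)$. By taking differences, we may replace $\mu_3,\dots,\mu_{k+1}$ by $\nu_2,\dots,\nu_k$. We take Dirac measures for the remaining $\mu_j$. Since $M_X$ is invariant under permutations of $X$, there is a function $\psi$ with

$$M_X(y,x_T)=\psi(y,x_T) \tag{8}$$

for all $X$, all $y$, and every subtuple $x_T$ of $n-1$ points of $X$. For $n=1$ this says $M_X=\psi=M_{X_0}=0$, which starts the induction.

Let $n\ge2$. Given $z_1,\dots,z_n$, choose an $X$ containing all of them. Then Eq. (8) shows that $\psi$ is permutation-invariant. By induction $M_X$ is multi-affine, so $\psi$ is affine in $y$ and hence multi-affine. For fixed $y$, the function $g=(M_X-\psi)(y,\cdot)$ is thus a permutation-invariant multi-affine function of $n-1$ points that vanishes at every $x_T$.

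We finish with the interpolation argument of Chung & Yao (1977), in dual form. Since $\min(D,N)-1\le k\le N-2$, we have $k\ge D-1$, i.e., $N\ge n-1+D$. Let $X$ be in general position and consider its first $n-1+D$ points. For each choice $T$ of $n-1$ of them, take an affine function $\ell_T$ that vanishes at the other $D$ and at none in $T$.

The function $g_T=\prod_i\ell_T(z_i)$ is nonzero at $x_{T'}$ exactly when $T'=T$. There are $\binom{n-1+D}{D}$ such functions, so they form a basis, and $g=0$. By continuity, $M_X=\psi$ for all $X$. Hence $M_X=M_{X_0}=0$. Together with Eq. (4), this also proves the first assertion of the Proposition. □

*Proof that the bound is attained.* Let $d=\min(D,N)\ge3$ and $k=d-2$. With $\pi$ the projection onto the first $d$ coordinates, put

$$\ell_X(z)=\det\big(\pi(x_1-z),\dots,\pi(x_d-z)\big).$$

This is affine in $z$ and vanishes at $x_1,\dots,x_d$. Choose a simple $X^*$ with $\ell_{X^*}\not\equiv0$, and a closed ball $W$ around it that is disjoint from its permuted copies. Let $L_0=\|F_X-F_Z\|^2$, using the Euclidean norm on coefficients. We claim that

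$$\Big|\prod_{i\notin J}\ell_X(z_i)\Big|\le C\,L_0(X,Z)\qquad\text{for all }X\in W,\ Z\in\mathcal Z_N,\ |J|=k. \tag{9}$$

Let $\delta$ be the distance from $Z$ to the nearest permutation of $X$. For small $\delta$, at least two factors on the left are $O(\delta)$. On the other hand, $X\mapsto F_X$ is an immersion at simple tuples: if $\sum_i(\theta\cdot v_i)\prod_{j\ne i}(u+\theta\cdot x_j)=0$, then setting $u=-\theta\cdot x_i$ gives $v_i=0$. Hence $L_0\ge c\delta^2$, and Eq. (9) holds for small $\delta$.

For large $Z$, it follows from $\|F_Z\|\ge c\prod_i(1+\|z_i\|)$, which holds because products of $N$ linear forms of unit norm are bounded away from zero. The remaining region is compact, and $L_0>0$ there. This proves the claim.

Let $\eta$ be a smooth bump function supported in $W$ with $\eta(X^*)=1$, and let $h(z)=\exp(-\|z\|^2)$. Define

$$R(X,Z)=\eta(X)\sum_{|J|=k}\ \prod_{j\in J}h(z_j)\prod_{i\notin J}\ell_X(z_i)$$

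for $X\in W$. Extend $R$ by symmetry to the permuted copies of $W$, and by zero elsewhere. Independence and Eq. (9) give $|\mathbb ER(X,\tilde Z)|\le C'L_0(X,Z)$ for every noisy version, and in particular $\mathbb ER(Z,\tilde Z)=0$. By Eq. (4) for $L_0$, the loss $L_0+R/(2C')$ is unbiased.

Finally, take a null $\nu$ with $h(\nu)\ne0$. For $X\in W$,

$$R(X;\nu,\dots,\nu,z_{k+1},\dots,z_N)=\eta(X)\,h(\nu)^k\prod_{i>k}\ell_X(z_i).$$

This depends on $X$, while the corresponding expression for $L_0$ does not. So the order is $k$. □

### A.2 Proof of Proposition 2

If $f$ is multi-affine, then $L_f$ is positive and of Bregman type. Conversely, let $L_f$ be unbiased and put $g=f(\cdot,z_2,\dots,z_N)$. Lemma 1, applied to $\|g(x)-g(z)\|^2$, shows that $\langle g(x),g(\nu)\rangle$ is constant in $x$ for null $\nu$. Integrating against $\nu$ gives $\|g(\nu)\|^2=0$, so $g$ is affine.

It remains to classify multi-affine fingerprints with $D=2$ and $p=2N$. The case $N=1$ is immediate, so let $N\ge2$. Write $H_k$ for the real forms of degree $k$ in $(u,\theta_1,\theta_2)$, and $\ell_x=u+\theta\cdot x$. There is a linear map

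$$\Lambda:H_N\to\mathbb R^{2N+1},\qquad\Lambda(F_Z)=(1,f(Z)),$$

whose first component is the coefficient of $u^N$.

The space $\mathcal Z_N/{\sim}$ is homeomorphic to $\mathbb C^N$ (Ćurgus & Mascioni, 2006). By invariance of domain, $f$ is therefore an open map. In particular $\Lambda$ is onto, and its kernel $K$ satisfies

$$\dim K=\binom{N+2}2-(2N+1)=\binom N2=\dim H_{N-2}.$$

*Step 1: For every $x$, there is a nonzero $Q_x\in H_2$ with $\ell_x^{N-2}Q_x\in K$. No such $Q_x$ is divisible by $\ell_x$.*

For $Z=(x+v_1,\dots,x+v_N)$ we have

$$F_Z=\ell_x^{N-2}\Big[\ell_x^2+\ell_x\,\theta\cdot\sum_iv_i+\sum_{i<j}(\theta\cdot v_i)(\theta\cdot v_j)\Big]+O(\|v\|^3).$$

Suppose $Q\mapsto\Lambda(\ell_x^{N-2}Q)$ were injective on $H_2$, with linear left inverse $\Gamma$. For $w\in\mathbb R^{2N}$, write $\Gamma(1,w)=a\ell_x^2+\ell_x\,\theta\cdot b+\theta^\top G\theta$ with $G$ symmetric. The affine map $w\mapsto(b,\operatorname{tr}G)$ is onto $\mathbb R^3$, because the forms with $a=0$ come from $\{0\}\times\mathbb R^{2N}$.

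Composing with $f$ gives an open map $v\mapsto(b,\operatorname{tr}G)$ that sends $0$ to $0$. But the expansion shows

$$\|b\|^2-2\operatorname{tr}G=\sum_i\|v_i\|^2+O(\|v\|^3)\ge0$$

near $v=0$. So the values $(0,\varepsilon)$ with $\varepsilon>0$ are missed there, a contradiction.

If $\ell_x$ divided $Q_x$, then $K$ would contain $\ell_x^{N-1}\,\theta\cdot b$ with $b\ne0$, since elements of $K$ have no $u^N$ term. This would give $f(x,\dots,x,x+b)=f(x,\dots,x)$, which is impossible.

*Step 2: $K=Q\,H_{N-2}$ for a single quadratic form $Q$.*

On some open set of points $x$, the map $Q\mapsto\Lambda(\ell_x^{N-2}Q)$ has constant rank and we can choose $Q_x$ smoothly. Fix $x$ in this set. For a multi-index $I$ with $|I|=j\le N-2$, the derivative $G_I=\partial_x^I(\ell_x^{N-2}Q_x)$ lies in $K$, and

$$G_I\equiv\frac{(N-2)!}{(N-2-j)!}\,\ell_x^{N-2-j}\,\theta^IQ_x\pmod{\ell_x^{N-1-j}}. \tag{10}$$

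The $G_I$ are linearly independent. Indeed, given a nontrivial relation, take the largest $j$ that occurs and reduce modulo $\ell_x^{N-1-j}$. Then $\ell_x$ divides the product of $Q_x$ and a nonzero form in $\theta$, contradicting Step 1. There are $\binom N2$ of the $G_I$, so they are a basis of $K$. By Eq. (10), every element of $K$ is divisible by $Q_x$ after restriction to the projective line $\ell_x=0$.

Write $K=QK'$, where $Q$ is the greatest common divisor of $K$. The forms in $K'$ have finitely many common zeros in $\mathbb{CP}^2$. For generic $x$, the line $\ell_x=0$ avoids these zeros and $Q$ does not vanish identically on it. On such a line, $Q_x$ must divide $Q$, so $\deg Q\ge2$. Since $\dim K'=\dim H_{N-2}$, we get $\deg Q=2$ and $K'=H_{N-2}$.

*Step 3: $Q$ is a definite form in $\theta$ alone.*

The form $Q$ has no $u^2$ term, so $Q=u\,\theta\cdot b+Q_0(\theta)$. Suppose that for some $y\in\mathbb R^2$, the binary form $Q_0-(\theta\cdot y)(\theta\cdot b)$ is not definite. Then it equals $(\theta\cdot w)^2-(\theta\cdot v)^2$ for some $v,w\in\mathbb R^2$, and

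$$Q=\ell_{y+b/4+v}\,\ell_{y+b/4-v}-\ell_{y-b/4+w}\,\ell_{y-b/4-w}.$$

Multiplying by $u^{N-2}$ exhibits two different multi-sets with the same fingerprint. So the binary form is definite for every $y$. If $b\ne0$, we could choose $y$ to make it vanish at $\theta=b$. Hence $b=0$, and $Q=Q_0$ is definite.

To conclude, let $\omega\in\mathbb C^2\setminus\{0\}$ be a zero of $Q$. It is not a multiple of a real vector, so $\tau x=-\omega\cdot x$ is a bijection $\mathbb R^2\to\mathbb C$. The substitution $\theta=\omega$ annihilates $K$ and sends $F_Z$ to $P_{\tau Z}$. Hence $P_{\tau Z}$ is an affine function of $f(Z)$. This affine map takes $\mathbb R^{2N}$ onto the monic complex polynomials of degree $N$, so it is a bijection. Evaluation at $u_1,\dots,u_N$ is an affine bijection as well. □

### A.3 Proofs of Proposition 3 and Corollary 2

Restricting predictions and labels to a line preserves unbiasedness, so we may take $D=1$. By Proposition 1,

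$$L(X,Z)=c(Z)+A_X(Z),\qquad A_X=\sum_{k=0}^Na_k(X)\,e_k, \tag{11}$$

where we may take $c=L(0,\cdot)$ or change this by any element of $\mathcal M$.

A multi-affine function is determined by its values on the simple tuples $V=\prod_{i=1}^N\{2i,2i+1\}$. Thus each $a_k(X)$ is a constant plus a fixed linear combination of the values $L(X,Z)$, $Z\in V$. For $k\ge1$, the weights in this combination sum to zero.

**Lemma 3.** *For every simple $X$, there is a simple $X'$ with $e_k(X')=e_k(X)$ for $k<N$ and $a_N(X')<a_N(X)$.*

*Proof.* Increase $e_N$ by a small $\varepsilon>0$. This perturbs only the constant term of $P_X$, so the roots $X'$ remain real and distinct. Using $L(X,X)=L(X',X')=0$,

$$0<L(X,X')+L(X',X)=(A_X-A_{X'})(X')-(A_X-A_{X'})(X)=\varepsilon\big(a_N(X)-a_N(X')\big).\qquad\square$$

*Proof of Proposition 3.* Start with $c=L(0,\cdot)$. By translation invariance, $c(Z+t)-c(Z)=L(0-t,Z)-L(0,Z)$ lies in $\mathcal M$ for every $t$. Hence $\bar c(Z)=\int_0^1c(Z+r)\,dr$ differs from $c$ by an element of $\mathcal M$. Moreover,

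$$\tfrac{d}{dt}\bar c(Z+t)=g(Z+t),\qquad g=c(\cdot+1)-c\in\mathcal M.$$

By Eq. (5), $\frac d{dt}e_k(Z+t)=k\,e_{k-1}(Z+t)$. Adding a suitable element of $\mathcal M$ to $\bar c$ therefore removes every component of $g$ except a multiple $\lambda e_N$. Using the result as $c$ in Eq. (11), we obtain

$$L(X,Z+t)=c(Z)+\lambda\int_0^te_N(Z+r)\,dr+A_X(Z+t). \tag{12}$$

This is a nonnegative polynomial in $t$. If $\lambda\ne0$, its degree is $N+1$, so $N$ is odd.

If $\lambda=0$, its degree is at most $N$ and the coefficient of $t^N$ is $a_N(X)$. Hence $a_N\ge0$ everywhere, and Lemma 3 gives $a_N(X)>0$ for simple $X$. The degree is then exactly $N$, so $N$ is even. □

*Proof of Corollary 2.* Suppose $L$ is symmetric and unbiased. For $k\ge1$, the coefficient $a_k$ is a constant plus a zero-sum combination of the functions $L(Z,\cdot)$, so $a_k\in\mathcal M$. Consequently

$$2L(X,Z)=L(X,Z)+L(Z,X)=\sum_{k\ge1}\big(a_k(X)-a_k(Z)\big)\big(e_k(Z)-e_k(X)\big)$$

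is a quadratic form in $e(Z)-e(X)$. By Lemma 3, the coefficient of $(e_N(Z)-e_N(X))^2$ is positive. So $L(X,Z+t)$ has degree $2N>N+1$ in $t$, contradicting Proposition 3. □

### A.4 Proof of Proposition 4

*Necessary conditions.* Restrict to a line through the origin and use Eq. (11) with $c=L(0,\cdot)$. If $L$ were a polynomial of degree below $2N$, then $a_N$ would be a symmetric polynomial of degree below $N$. It would thus be a function of $e_1,\dots,e_{N-1}$, contradicting Lemma 3.

Let $N\ge3$ be odd and $L$ similarity-invariant. The leading coefficient $\lambda/(N+1)$ in Eq. (12) is nonzero and independent of $X$ and $Z$. Comparing leading terms in $L(\rho X,\rho Z+\rho t)=\rho^\alpha L(X,Z+t)$ gives $\alpha=N+1$. Hence $A_{\rho X}(\rho Z)=\rho^{N+1}A_X(Z)$, and so

$$a_N(\rho X)=\rho\,a_N(X)\qquad\text{for all }\rho>0.$$

If $L(\cdot,Z)$ were differentiable at $0$ for all $Z\in V$, then $a_N$ would be too, and homogeneity would make it linear. A permutation-invariant linear function is a multiple of $e_1$, which again contradicts Lemma 3.

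*Regularity and invariance of the construction.* Let $D=1$. For even $N$, the function $B_\Phi$ is a polynomial. For odd $N$, we use the bound $|\kappa_k|\le Cs^{k/2}$, valid on real tuples. The term $s^{q-k}\kappa_k^2$ is $O(s^q)$, and its partial derivatives in $s$ and $\kappa_k$ are $O(s^{q-1})$ and $O(s^{q-k/2})$. All three exponents are positive, so $B_\Phi$ extends continuously to tuples with $s=0$. In both cases it is a loss of Bregman type.

Translations, reflections and dilations act affinely on $e$. Reflection in the origin preserves $\Phi$, and dilation multiplies it by $\rho^{2q}$. Translation preserves every term of $\Phi$, except $\Theta$ for odd $N$. In that case Eq. (5) gives $\frac d{dt}\Theta(Z+t)=(N+1)\,e_N(Z+t)$. So translation changes $\Phi$ by an affine function of $e$, which does not affect $B_\Phi$. Hence $B_\Phi$ is similarity-invariant with $\alpha=2q$.

*Positivity.* First let $s_X>0$. By invariance we may assume $m_X=0$ and $s_X=1$, which confines $X$ to a compact set. All constants below are uniform on this set and independent of $\beta$. Put

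$$t=m_Z,\qquad r=\sqrt{s_Z},\qquad y=(t,r^2-1),\qquad w=\big(\kappa_k(Z)-\kappa_k(X)\big)_{k\ge3}.$$

Then $(y,w)=0$ exactly when $Z\sim X$. Write $\Phi=\beta s^q+\Psi$, so that $B_\Phi=\beta B_{s^q}+B_\Psi$. Since $q\ge2$,

$$B_{s^q}=r^{2q}-1-q(r^2-1)+qt^2\ge\|y\|^2. \tag{13}$$

Suppose $\|y\|\le1/2$. Then $w$ is bounded. The expression $B_\Psi$ is a smooth function of $(y,w)$, whether or not these values come from a real tuple, and it vanishes together with its gradient at the origin. The set $y=0$ is the affine subspace $e_1=0$, $e_2=-1$. On it, $\Psi$ equals $\sum_{k\ge3}e_k^2$ plus an affine function, so $B_\Psi=\|w\|^2$. Taylor's theorem now gives

$$B_\Psi\ge\|w\|^2-C\|y\|\big(\|y\|+\|w\|\big)\ge\tfrac12\|w\|^2-C'\|y\|^2. \tag{14}$$

Suppose instead $\|y\|\ge1/2$. Then Eq. (13) implies $B_{s^q}\ge c(1+r)^{2q}$ for some $c>0$. Let $N^*$ be the even one of $N$ and $N+1$. By Eq. (5),

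$$e_k(Z)=t^k+O\Big(\sum_{j<k}|t|^jr^{k-j}\Big).$$

For even $N$, the coefficient of $e_N(Z)$ in the gradient term of $B_\Psi$ is $\gamma-2\kappa_N(X)$, or $2\gamma$ if $N=2$. We fix $\gamma$ so that this is at least $1$. For odd $N$, the term $\Theta(Z)$ contributes $t^{N+1}$. In either case,

$$B_\Psi\ge t^{N^*}-C\sum_{j<N^*}|t|^j(1+r)^{N^*-j}-Cr^{2q}\ge-C'(1+r)^{2q}. \tag{15}$$

The last step uses Young's inequality, together with the facts that $N^*$ is even and $N^*\le2q$.

For large $\beta$, Eqs. (13)–(15) give $B_\Phi(X,Z)>0$ whenever $s_X>0$ and $Z\not\sim X$. After undoing the normalization, they also give $B_\Phi\ge s_Z^q$ whenever $s_Z\ge2s_X>0$. By continuity, $B_\Phi\ge s_Z^q$ holds for $s_X=0$ as well. Hence $B_\Phi$ is positive.

*Higher dimensions.* The loss in Eq. (7) is nonnegative, similarity-invariant and of Bregman type. For even $N$ it is a polynomial of degree $2N$. Suppose it vanishes at $(X,Z)$ with $Z$ simple. Then $\theta\cdot X\sim\theta\cdot Z$ for the dense set of directions that separate the points of $Z$. This gives $F_X=F_Z$, and so $X\sim Z$. The loss is therefore positive, and it is unbiased by Eq. (4). □
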